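\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[]{Stochastic Gradient Descent applied to Least Squares is a Spectral Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F10, 65F22, 60B20, 90C15}
\keywords{Stochastic Gradient Descent, Kaczmarz method, filter factors, products of random matrices}

\begin{abstract}
Let $A \in \R^{m \times n}$ be any matrix with rows of length 1. We compare the iterates $x_k$ of stochastic gradient descent (the Randomized Kaczmarz method) for $\|Ax-b\|^2 \rightarrow \min$ with the iterates $y_k$ of gradient descent. With probability at least $1-\delta$, simultaneously for all $k$, all $b$ and all $x_0=y_0$,
$$ \|x_k - y_k\|^2 \leq C \log^4\left(\frac{4k}{\delta}\right) \min_{z \in \R^n} \left( \|Az-b\|^2 + \frac{m}{k}\|z-x_0\|^2\right).$$
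The constant is universal and the steps are full projections. A single run thus regularizes by the Landweber filter. The reason is a concentration inequality with relative error for products of random positive contractions that need not be close to the identity. It also determines the energy cascade one singular value at a time. The rate is optimal up to logarithms, and we show that the smoothing effect saturates at the first Sobolev norm.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Stochastic Gradient Descent.} Let $A \in \R^{m \times n}$ have nonzero rows $a_1, \dots, a_m$ and let $b \in \R^m$. In each step we draw an index $i$ with probability $\|a_i\|^2/\|A\|_F^2$, independently of the past, and set
$$ x_{k+1} = x_k + \frac{b_i - \langle a_i, x_k\rangle}{\|a_i\|^2}\, a_i.$$
This is the Randomized Kaczmarz method of Strohmer \& Vershynin \cite{sv}, a form of stochastic gradient descent (SGD) \cite{nsw}. The mean $y_k = \E\, x_k$ follows gradient descent, also called the Landweber iteration:
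$$ y_{k+1} = y_k + \|A\|_F^{-2} A^T(b - Ay_k), \qquad y_0 = x_0.$$
Neither method changes if $A$ and $b$ are multiplied by the same constant. Throughout, we normalize
$$ \min_i \|a_i\| = 1 \qquad \mbox{and write} \qquad t = \frac{k}{\|A\|_F^2}.$$
For rows of equal length, $t$ is the number of passes through the data.

Gradient descent regularizes because it is a \textit{spectral filter} \cite{ehn}. If $Ax=b$ and $v_j$ is a right singular vector with singular value $\sigma_j$, then $k$ steps multiply the component of the error along $v_j$ by $(1-\sigma_j^2/\|A\|_F^2)^k \approx e^{-t\sigma_j^2}$. Steinerberger \cite{st1} showed that SGD has these factors in expectation. In \cite{st2} he noted that this leaves the fluctuations uncontrolled, and proved a one-step inequality in which $\|A^TA(x_k-x)\|^2$ drives the expected decay of $\|A(x_k-x)\|^2$. His experiments suggest that every individual run undergoes nearly the same cascade from large to small singular values. We prove that it does: after polylogarithmically many passes, one realization of SGD is, as an operator, close to the Landweber filter.

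\subsection{A Motivating Example.} Let $A$ have the two rows $(\cos\phi, \pm \sin\phi)$ with $\phi$ small, so that $\sigma_2^2 = 2\sin^2\phi$ and $v_2 = (0,1)$. After the first step the error $r_k = x_k - x$ lies on one of two lines, each at angle $\phi$ to $v_2$. Its length is multiplied by $\cos 2\phi = 1 - \sigma_2^2$ whenever the row changes, which happens about $t = k/2$ times. At the relevant time $t \sim \sigma_2^{-2}$, a typical run therefore satisfies
$$ r_k = e^{-t\sigma_2^2} \langle r_0, v_2\rangle v_2 + O(t^{-1/2}\|r_0\|) \qquad \mbox{for all } r_0.$$
The deviation is small but rough: $\|Ar_k\|^2 = \sin^2(2\phi)\|r_k\|^2$ is about $2\sigma_2^2\|r_k\|^2$, twice the value for gradient descent. We will see that the rate $t^{-1/2}$ and the factor 2 are both universal.

Some waiting is necessary. For $A=I$ and $k \geq 1$, the map $r_0 \mapsto r_k$ is a coordinate projection. It has distance at least $1/2$ from its mean until every row has been drawn, which takes about $\log n$ passes.

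\subsection{Related results.} The transfer of energy between singular values was studied by Jiao, Jin \& Lu \cite{jjl} and Jin \& Lu \cite{jl}; see Hansen \& Hochstenbach \cite{hh} for the cyclic method. Derezi\'nski \& Dong \cite{dd} proved the optimal bound $\E\|Ax_k-b\|^2 \leq 3\|x_0-x\|^2/t$ for consistent systems. Anderson, Collins, Haddock, Lok \& Rebrova \cite{and} give tail bounds for $\|x_k-x\|$. These results bound the size of the error and do not locate the iterate. Comparisons of SGD with its mean appear in Ali, Dobriban \& Tibshirani \cite{adt}, Zou, Wu, Braverman, Gu \& Kakade \cite{zou} and Jahn, Pillaud-Vivien \& Schertzer \cite{jps}. They concern second moments for one right-hand side, and use a diffusion model, random data, or restricted step sizes. Paquette, Lee, Pedregosa \& Paquette \cite{paq} identify the limiting loss curve for large random problems.

For products of random matrices, the inequalities of Henriksen \& Ward \cite{hw}, Kathuria, Mukherjee \& Srivastava \cite{kms} and Baghal \cite{bag} need factors close to the identity. Those of Huang, Niles-Weed, Tropp \& Ward \cite{hntw} also cover contractions, but they involve the summed variances of the factors. For general Kaczmarz projections they become informative only once the entire product is small, when the regularization phase is over. We know of no earlier operator norm comparison that is valid during that phase.

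\section{Results}
Below, $C$ and $c$ are positive universal constants that may change from line to line, $0<\delta<1$, and $\|\cdot\|$ is the Euclidean norm or the operator norm.

\subsection{Main Result.} The distance between SGD and gradient descent is bounded by the minimum of the Tikhonov functional.

\begin{theorem}\label{t1}
Let $A \in \R^{m\times n}$ be arbitrary with $\min_i \|a_i\|=1$. With probability at least $1-\delta$, the sequence of rows is such that for all $k \geq 1$, $b \in \R^m$ and $x_0 \in \R^n$
$$ \|x_k - y_k\|^2 \leq C \log^4\left(\frac{4k}{\delta}\right) \min_{z \in \R^n} \left( \|Az-b\|^2 + \frac{\|z-x_0\|^2}{t}\right).$$
For fixed $k$, $b$ and $x_0$, the mean $\E\|x_k-y_k\|^2$ is at most $128$ times this minimum.
\end{theorem}

The system may be inconsistent or rank deficient. Suppose that $b = Ax + e$ with noise $e$, and $x_0=0$. Choosing $z=x$ gives
$$ \|x_k - y_k\| \leq C\log^2(4k/\delta)\left(\|e\| + t^{-1/2}\|x\|\right).$$
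The classical error bound for $y_k$ consists of a noise term $\sqrt{t}\,\|e\|$ and, for $x = (A^TA)^{\nu}w$, an approximation term of order $t^{-\nu}\|w\|$ \cite{ehn}. For $\nu<1/2$, both of our terms are smaller by a power of $t$. The estimate holds at any stopping time, even if signal and noise are chosen with knowledge of the sequence of rows.

\subsection{Products of Random Contractions.} Let $H, H_1, H_2, \dots$ be independent, identically distributed symmetric matrices of rank at most $d$ with $0 \preceq H \preceq I$. Put
$$ M = \E H, \qquad L = I-M, \qquad W_k = (I-H_k)\cdots(I-H_1),$$
so that $\E W_k = L^k$. For SGD we have $H = a_ia_i^T/\|a_i\|^2$ and $M = A^TA/\|A\|_F^2$, and $x_k - x = W_k(x_0-x)$ whenever $Ax=b$.

\begin{theorem}\label{t2}
Let $k \geq 1$, $N>0$ and $0 \leq \mu \leq 1/k$. Suppose that $S = M+\mu I$ is invertible and $H \preceq NS$ almost surely. Set $D = kS(I+kS)^{-1}$ and
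$$ \varepsilon = C \log^{\kappa}\left(\frac{4kd}{\delta}\right)\sqrt{\frac{N}{k}}, \qquad \mbox{where } \kappa = 2 \mbox{ if } d=1 \mbox{ and } \kappa=3 \mbox{ otherwise.}$$
With probability at least $1-\delta$ we have $\|(W_k-L^k)D^{-1/2}\| \leq \varepsilon$ and, if $\varepsilon \leq 1$,
$$ \|D^{-1/2}(W_k-L^k)D^{-1/2}\| \leq \varepsilon.$$
Moreover, $\E\|(W_k-L^k)v\|^2 \leq 128\,(N/k)\langle v, Dv\rangle$ for every vector $v$.
\end{theorem}

Since $D \preceq I$, we get in particular $\|W_k - L^k\| \leq \varepsilon$. Neither the ambient dimension nor the condition number appears. If we take $\mu=0$, replace $H$ by $\omega H$ and let $\omega \rightarrow 0$, the second estimate turns into
$$(1-\varepsilon)M \preceq \frac1k \sum_{j=1}^k H_j \preceq (1+\varepsilon)M.$$
For $d=1$ this is Rudelson's theorem \cite{rud} with a larger power of the logarithm. Up to logarithms, the sample size that his theorem requires for the sum is thus sufficient for the product.

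If $H$ is uniformly distributed on $m$ orthogonal projections of any rank, then $N=m$ is admissible. This covers block Kaczmarz methods, randomized Schwarz methods and gossip on graphs. The choice $\mu = 1/k$ deals with rows that are rarely or never repeated. For example, let $H = u(\xi)u(\xi)^T$, where $\xi$ is uniform on $[0,1]$, $\|u\| \leq 1$ and $u$ is 1-Lipschitz, as for an integral equation of the first kind. The average $\bar u$ of $u$ over an interval of length $h$ containing $\xi$ satisfies $\bar u \bar u^T \preceq M/h$, so $H \preceq 2M/h + 2h^2 I$. Taking $h = k^{-1/3}$ gives $N = 2k^{1/3}$, and $\|W_k - L^k\|$ is at most $k^{-1/3}$ up to logarithms.

\subsection{A Sobolev Space Explanation.} Let $A$ be invertible with rows of length 1. As in \cite{st2}, think of $\|Ar\|$ as an $\dot H^1$ norm. The inequality in \cite{st2} couples $\dot H^1$ to $\dot H^2$, with an error term that depends on $A$. Two levels further down there is an exact identity: conditionally on $r_k$,
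$$ \E\left( \|A^{-T}r_{k+1}\|^2 + \|r_{k+1}\|^2\right) = \|A^{-T}r_k\|^2 + \|r_k\|^2 - \frac2n \|r_k\|^2.$$
The reason is that $\|A^{-T}a_i\| = \|a_i\|$, so a step has the same length in $\dot H^{-1}$ as in $L^2$. The squared lengths of all steps add up to at most $\|r_0\|^2$. The noise of an entire run is therefore bounded in $\dot H^{-1}$, and little of it reaches the small singular values. The noise at large singular values is dissipated. The proof makes both statements uniform in $r_0$. Negative powers of $M$ were used as Lyapunov functions for SGD by Berthier, Bach \& Gaillard \cite{bbg}, see also Varre, Pillaud-Vivien \& Flammarion \cite{vpf}. Lemma \ref{l2} below is an estimate of their type.

\subsection{The Energy Cascade.} Let $A$ be invertible with singular values $\sigma_1 \geq \dots \geq \sigma_n$ and right singular vectors $v_1, \dots, v_n$. The singular values $s_1 \leq \dots \leq s_n$ of $W_k$ are the filter factors that one run actually applies. We identify their exponents with small relative error, including for factors very close to 1 and for exponentially small ones.

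\begin{theorem}\label{t3}
Let $A$ be invertible with $\min_i\|a_i\|=1$. Fix $k$ and let $\ell = \log(4k/\delta)$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item Let $\varepsilon_j = C\ell^2(\sigma_j + t^{-1/2})$. For every $j$ with $\varepsilon_j(1+t\sigma_j^2) \leq 1$,
$$ \exp\left(-(1+\varepsilon_j)\,t\sigma_j^2\right) \leq s_j \leq \exp\left(-(1-\varepsilon_j)\,t\sigma_j^2\right).$$
\item Suppose $t\sigma_n^2 \geq 1$ and $\sigma_{n-1}^2 \geq (1+g)\sigma_n^2$ with $0<g\leq 1$, and suppose $\zeta = C\ell^2\sigma_n/g \leq 1$. Let $\theta_k$ be the angle between $x_k - x$ and the line $\R v_n$. For every $x_0$ with $\tan\theta_0 \leq 1/\zeta$,
$$ \tan\theta_k \leq \zeta + e^{-gt\sigma_n^2/16}\tan\theta_0.$$
\end{enumerate}
\end{theorem}

Up to logarithms, (1) covers all $\sigma_j \leq t^{-1/3}$, well beyond the cutoff $t^{-1/2}$ of the filter. Part (2) gives convergence along the smallest singular vector, as described in \cite{st1}, for a single run. Both statements concern finite times. We make no claim about the limit $k \rightarrow \infty$ for a fixed matrix.

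\subsection{Higher Powers.} Theorem \ref{t1} is sharp, up to the logarithm, for every ill-conditioned square matrix with rows of length 1. For the same matrices the approximation breaks down in stronger norms. Write $|A| = (A^TA)^{1/2}$.

\begin{theorem}\label{t4}
Let $A \in \R^{n\times n}$ be invertible with rows of length 1 and $\sigma_n \leq c$. Let $x_0 - x = v_n$ and $k = \lceil n/\sigma_n^2\rceil$. Then $\E\|x_k-y_k\|^2 \geq c/t$,
$$ \sum_{j=k}^{2k-1} \E\|Ax_j-b\|^2 = \left(2+O(\sigma_n^2)\right)\sum_{j=k}^{2k-1}\|Ay_j-b\|^2,$$
and, for every $p \geq 1$,
$$ \frac1k\sum_{j=k}^{2k-1}\E\left\| |A|^p(x_j-x)\right\|^2 \geq c^p\sigma_n^2, \qquad \mbox{whereas} \qquad \left\||A|^p(y_j-x)\right\|^2 \leq \sigma_n^{2p}.$$
\end{theorem}

About half of the squared residual is noise, and smoothing saturates at $p=1$. This calls for a correction to Theorem 2 in the July 2020 version of \cite{st2}. The proof given there yields the error term $\alpha_p\|Ar_k\|^2$, where $\alpha_p = \max_i \|A^pa_i\|^2/\|a_i\|^2$, while the statement has $\alpha_p\|A^pr_k\|^2$. For the rows $(4/5,3/5)$, $(3/5,4/5)$ and $r_k = (1,-1)$, the version with $\|Ar_k\|^2$ is an equality, so the stated version fails for $p \geq 2$.

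The example $A=I$ shows that the first estimate of Theorem \ref{t1} needs at least one logarithm. We do not know the optimal power.

\section{Proofs}
\subsection{Proof of Theorem \ref{t1}}
\begin{proof}
We deduce the result from Theorem \ref{t2}. Fix $k$ and assume first that the rows of $A$ are linearly independent. Let $x$ be the solution of $Ax=b$ closest to $x_0$. Then $r_0 = x_0-x$ lies in the row space, on which $M$ is invertible, and $x_k - y_k = (W_k-L^k)r_0$. Since
$$H = a_ia_i^T/\|a_i\|^2 \preceq a_ia_i^T \preceq A^TA = \|A\|_F^2M,$$
Theorem \ref{t2} applies on the row space with $d=1$, $\mu=0$ and $N = \|A\|_F^2$. Minimizing in an eigenbasis of $M$ gives
$$ \frac Nk\langle r_0, Dr_0\rangle = \min_z\left(\|Az-b\|^2 + \frac Nk\|z-x_0\|^2\right).$$
This proves both estimates for this $k$, the first on an event that does not depend on $b$ or $x_0$.

For general $A$, let $0<\eta<1$ and apply this to
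$$A_\eta = \left(\sqrt{1-\eta^2}\,A,\ \eta\,\mathrm{diag}(\|a_i\|)\right) \in \R^{m\times(n+m)}$$
with starting point $(x_0,0)$ and competitors $(z,0)$. The rows of $A_\eta$ are independent and have the same lengths as those of $A$. For each $\eta$ we obtain a set of good index sequences in $\{1,\dots,m\}^k$ of probability at least $1-\delta$. There are only finitely many such sets, so one of them occurs along a sequence $\eta \rightarrow 0$. The iterates are continuous in $\eta$, and both estimates pass to the limit. Finally, replace $\delta$ by $\delta/(2k^2)$ and take a union bound over $k$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
We use the notation
$$ K = S^{-1}, \quad E_j = W_j - L^j, \quad \ell = \log\frac{4kd}{\delta}, \quad \beta = \ell^{\kappa-1}\sqrt N, \quad \gamma = \frac{\ell\beta}{\sqrt k},$$
so that $\varepsilon = C\gamma$. We set $W_0=I$ and write $\E_j$ for the conditional expectation given the past up to time $j$. The hypothesis says that $\|K^{1/2}H^{1/2}\|^2 \leq N$, and hence $HKH \preceq NH$. Since $I - (I-H)^2 \succeq H$, every run satisfies
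\begin{equation}\label{energy}
\sum_{j=1}^k W_{j-1}^TH_jW_{j-1} \preceq I - W_k^TW_k \preceq I.
\end{equation}

We need three lemmas. The first is a form of the matrix Freedman inequality of Tropp \cite{tropp}, with Minsker's device \cite{min} for removing the dimension.

\begin{lemma}\label{l1}
Let $(X_j)$ be a finite adapted sequence of square matrices with $\|X_j\| \leq R$ and $\E\sum\|X_j\|_F^2 \leq \tau R^2$. Let $s \geq 2$ and $0<\eta\leq1$. Each of the following fails with probability at most $4\tau e^{-s}$, where in the last two we assume $X_j \succeq 0$:
\begin{align}
\Big\|\sum (X_j - \E_{j-1}X_j)\Big\| &\leq Rs + \frac1R\max\Big\{\Big\|\sum\E_{j-1}X_jX_j^T\Big\|, \Big\|\sum\E_{j-1}X_j^TX_j\Big\|\Big\}, \label{f1}\\
\sum\E_{j-1}X_j &\preceq 2\sum X_j + 4RsI, \label{f2}\\
\sum X_j &\preceq (1+\eta)\sum\E_{j-1}X_j + (Rs/\eta)I. \label{f3}
\end{align}
\end{lemma}

\begin{proof}
Let $U_j$ be adapted and symmetric with $\|U_j\| \leq 1$, and put
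$$\Xi = \sum\left(U_j - \E_{j-1}U_j - \E_{j-1}U_j^2\right).$$
We have $\log\E_{j-1}e^{U_j} \preceq \E_{j-1}e^{U_j} - I \preceq \E_{j-1}(U_j+U_j^2)$. Lieb's theorem \cite{lieb} states that $Y \mapsto \tr\exp(Q+\log Y)$ is concave on positive definite matrices for each symmetric $Q$. Applying Jensen's inequality once for each $j$ gives $\E\tr e^{\Xi} \leq \tr I$. Therefore
$$\E\tr(e^{\Xi}-\Xi-I) \leq -\E\tr \Xi = \E\sum\tr U_j^2.$$
The function $e^y-y-1$ is nonnegative, and it is at least $e^s/2$ for $y \geq s$. By Markov's inequality, $\Xi \preceq sI$ outside an event of probability $2e^{-s}\,\E\sum\tr U_j^2$. For \eqref{f1}, take $U_j = R^{-1}\left(\begin{smallmatrix}0&X_j\\X_j^T&0\end{smallmatrix}\right)$. For \eqref{f2} and \eqref{f3}, take $U_j = -X_j/(2R)$ and $U_j = \eta X_j/R$, and use $X_j^2 \preceq RX_j$.
\end{proof}

We always use Lemma \ref{l1} with $\tau = kd$ and $s = C\ell$. In total we will discard $O(k^2)$ events, each of probability at most $4kde^{-s}$. Their union has probability at most $\delta$ if the constant in $s$ is large. All estimates below are understood outside these events. As a first application, \eqref{energy}, \eqref{f2} and $\mu k \leq 1$ give
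\begin{equation}\label{col}
\sum_{j<k}W_j^TSW_j \preceq C\ell I.
\end{equation}

Let $T(X) = \E[(I-H)X(I-H)]$. This map preserves the semidefinite order, and $T^j(I) = \E W_jW_j^T = \E W_j^TW_j$ is nonincreasing in $j$.

\begin{lemma}\label{l2}
Almost surely, $\sum_{j<k}H^{1/2}\,T^j(I)\,H^{1/2} \preceq 8NI$.
\end{lemma}

\begin{proof}
We have $T(I) \preceq I-M$. Since $KM = I-\mu K$, we also have
$$ T(K) = K - 2KM + \E HKH \preceq (1+2\mu)K - 2I + NM.$$
Thus $Y = K+NI$ satisfies $T(Y) \preceq (1+2\mu)Y - 2I$. Apply $(1+2\mu)^{-j-1}T^j$ and sum over $j<k$. The sum telescopes, and we obtain
$$2\sum_{j<k}T^j(I) \preceq (1+2\mu)^kY \preceq 8Y.$$
It remains to note that $H^{1/2}YH^{1/2} \preceq 2NI$.
\end{proof}

The energy bound \eqref{col} will control one of the two variances in \eqref{f1}. The other involves $W_jW_j^T$, for which there is no telescoping identity. We handle it by restarting the process.

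\begin{lemma}\label{l3}
Let $V_j = \E_j[K^{1/2}H_{j+1}W_jW_j^TH_{j+1}K^{1/2}]$. Then $\sum_{j<k}V_j \preceq CN\ell^{2\kappa-3}I$.
\end{lemma}

\begin{proof}
For $i \leq j$ we have
\begin{equation}\label{restart}
\E_iW_jW_j^T = T^{j-i}(W_iW_i^T) \preceq T^{j-i}(I).
\end{equation}

\textit{Rank one.} Write $H = uu^T$ and let $\nu$ be the law of $u$. For $w$ in the support of $\nu$, put $\xi_j = \|W_j^Tw\|^2$ and $\Phi(w) = \sum_{j<k}\xi_j \leq k$. By \eqref{restart} and Lemma \ref{l2}, $\E_i\sum_{i\leq j<k}\xi_j \leq 8N$. We now use Khasminskii's argument \cite{kha}. Conditioning successively gives
$$ \E\,\Phi(w)^p \leq p!\ \E\sum_{j_1\leq\dots\leq j_p}\xi_{j_1}\cdots\xi_{j_p} \leq p!\,(8N)^p.$$
Hence $\E e^{\Phi(w)/(16N)} \leq 2$, and $\Phi(w) > 16Ns$ has probability at most $2e^{-s}$. By Fubini's theorem and Markov's inequality, $\nu\{w: \Phi(w)>16Ns\} \leq 1/k$ outside an event of probability $2ke^{-s}$. Since $K^{1/2}MK^{1/2} \preceq I$ and $\|K^{1/2}w\|^2 \leq N$,
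$$ \sum_{j<k}V_j = \int\Phi(w)\,K^{1/2}ww^TK^{1/2}\,d\nu(w) \preceq (16Ns+N)I.$$

\textit{General rank.} By \eqref{restart} and Lemma \ref{l2},
$$\E_i\sum_{i\leq j<k}V_j \preceq 8NK^{1/2}MK^{1/2} \preceq 8NI.$$
Replace $V_j$ by $0$ for $j \geq k$ and let $h = \lceil\log_2(2k)\rceil$. For a dyadic interval of integers $J \subset [0,2^h)$, and for $0 \leq q \leq h$, put
$$ U_J = \E_{\min J}\sum_{j\in J}V_j, \qquad \Sigma_q = \sum_{|J|=2^q}U_J.$$
Then $0 \preceq U_J \preceq 8NI$, $\Sigma_0 = \sum_jV_j$ and $\Sigma_h \preceq 8NI$. If $J$ has halves $J'$ and $J''$, then $X_J = U_{J'}+U_{J''}$ is known by the start of the next interval, and $\E_{\min J}X_J = U_J$. We apply \eqref{f3} to the sequence $(X_J)_{|J|=2^q}$ with $R = 16N$ and $\eta = 1/h$. The choice $\tau = kd$ is allowed because $\|X_J\|_F^2 \leq R\tr X_J$ and $\tr V_j \leq dN$. We get
$$\Sigma_{q-1} \preceq (1+1/h)\Sigma_q + 16NhsI \qquad (1 \leq q \leq h).$$
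Iterating gives $\Sigma_0 \preceq e(8N+16Nh^2s)I \preceq CN\ell^3I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
\textit{Step 1: small eigenvalues.} Consider the martingale
$$ Z_q = \sum_{j=1}^qK^{1/2}(M-H_j)W_{j-1}.$$
The matrices $X_j = K^{1/2}H_jW_{j-1}$ have rank at most $d$ and norm at most $\sqrt N$. They satisfy $\E_{j-1}X_jX_j^T = V_{j-1}$ and $\E_{j-1}X_j^TX_j \preceq NW_{j-1}^TMW_{j-1}$. By \eqref{col}, Lemma \ref{l3} and \eqref{f1} with $R = \ell^{\kappa-2}\sqrt N$, we have $\|Z_q\| \leq C\beta$ for all $q \leq k$. Since $E_j = LE_{j-1} + S^{1/2}(Z_j-Z_{j-1})$, summation by parts gives
\begin{equation}\label{abel}
K^{1/2}E_q = Z_q - \sum_{j=1}^{q-1}ML^{q-1-j}Z_j.
\end{equation}
For real $0 \leq a \leq 2k$, the spectral theorem and $\mu \leq 1/k$ yield
$$ \|S^{1/2}L^a\| \leq \frac{C}{(1+a)^{1/2}}, \qquad \|ML^a\| \leq \frac{C}{1+a}, \qquad \|S^{1/2}ML^a\| \leq \frac{C}{(1+a)^{3/2}}.$$
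Multiplying \eqref{abel} by $S^{1/2}L^a$, we conclude that
\begin{equation}\label{low}
\|L^aE_q\| \leq \frac{C\beta}{\sqrt{1+a}} \qquad (0 \leq a \leq k,\ q \leq k).
\end{equation}
Multiplying it by $L^{k/2}$ instead gives $\|K^{1/2}L^{k/2}E_q\| \leq C\beta$. Now
$$K = KL^k + \sum_{a=0}^{k-1}KML^a \preceq KL^k + \sum_{a=0}^{k-1}L^a.$$
We multiply by $E_q^T$ on the left and $E_q$ on the right, and use \eqref{low} with exponent $a/2$. The resulting harmonic sum is at most $C\ell$, so
\begin{equation}\label{neg}
\|K^{1/2}E_q\| \leq C\beta\sqrt\ell \qquad (q \leq k).
\end{equation}
The factors of $W_q$ are symmetric and i.i.d., so $E_q^T$ has the same law as $E_q$. Hence \eqref{low} and \eqref{neg} also hold for $E_q^T$.

\smallskip
\textit{Step 2: large eigenvalues.} Assume $k \geq 2$ and $\gamma \leq 1$, and let $q$ be $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$. We first prove the weaker bound
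\begin{equation}\label{weak}
\|E_q\| \leq C\sqrt\gamma.
\end{equation}
Let $\|v\|=1$, $a = \gamma k$ and $w = (I-L^a)v$. Then $\|w\| \leq 1$. We also have $\|L^jw\| \leq a/j$ for $j \geq 1$, because $y(1-y^{a/j}) \leq a/j$ on $[0,1]$. By \eqref{col} and $\sum_{j<k}SL^{2j} \preceq 2I$,
$$\sum_{j<k}\|S^{1/2}E_jw\|^2 \leq C\ell.$$
So there is an integer $j \in [q/2,q]$, depending on $v$, with $\|S^{1/2}E_jw\|^2 \leq C\ell/k$. For this $j$, \eqref{neg} gives
$$ \|E_jw\|^2 \leq \|K^{1/2}E_jw\|\,\|S^{1/2}E_jw\| \leq C\gamma.$$
Every factor is a contraction, and therefore
$$\|W_qw\| \leq \|W_jw\| \leq \|L^jw\| + \|E_jw\| \leq C\sqrt\gamma.$$
Together with \eqref{low} for $E_q^T$, this shows that
$$ \|E_qv\| \leq \|E_qL^a\| + \|W_qw\| + \|L^qw\| \leq \frac{C\beta}{\sqrt{\gamma k}} + C\sqrt\gamma + C\gamma \leq C\sqrt\gamma.$$

\smallskip
\textit{Step 3: squaring the error.} Let $q = \lfloor k/2\rfloor$ and write
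$$(I-H_k)\cdots(I-H_{q+1}) = L^{k-q}+E'.$$
The matrix $E'$ has the law of $E_{k-q}$, so it obeys the same bounds. We have
$$ E_k = L^{k-q}E_q + E'L^q + E'E_q.$$
The first two terms have norm at most $C\beta/\sqrt k$ by \eqref{low}. The third has norm at most $C\gamma$ by \eqref{weak}. Thus $\|E_k\| \leq C\gamma$. This bound is trivial if $\gamma>1$, and for $k=1$ it follows from \eqref{low} with $a=0$. Since $D^{-1} = I+K/k$, we obtain the first claim from \eqref{neg} for $E_k^T$:
$$ \|E_kD^{-1/2}\|^2 \leq \|E_k\|^2 + \frac1k\|E_kK^{1/2}\|^2 \leq C\gamma^2.$$

\smallskip
\textit{Step 4: weights on both sides.} Assume $\gamma \leq 1$. Let $\Pi$ be the spectral projection of $M$ for the interval $[0,1/k]$. Then $D^{-1} \preceq 2I+\Pi K/k$, and so
$$ \|D^{-1/2}E_kD^{-1/2}\|^2 \leq 2\|E_kD^{-1/2}\|^2 + \frac{\|K^{1/2}E_k\|^2}{k} + \frac{\|\Pi K^{1/2}E_kK^{1/2}\|^2}{k^2}.$$
The first two terms are at most $C\gamma^2$. By \eqref{abel} and $\|\Pi M\| \leq 1/k$, it remains to show that $\|Z_qK^{1/2}\| \leq C\gamma k$ for all $q \leq k$.

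Let $\rho = C\beta\sqrt\ell \geq \sqrt N$ be the bound in \eqref{neg}. Define $F_j = W_jK^{1/2}$ if $\|E_jK^{1/2}\| \leq \rho$, and $F_j=0$ otherwise. This sequence is adapted, and the second case occurs only on discarded events. Writing $W_j = L^j+E_j$, we see that always $\|H_j^{1/2}F_{j-1}\| \leq \sqrt N+\rho \leq 2\rho$. Hence $X_j = K^{1/2}H_jF_{j-1}$ satisfies
$$ \|X_j\| \leq 2\rho\sqrt N, \qquad \E_{j-1}X_jX_j^T \preceq 4\rho^2I, \qquad \E_{j-1}X_j^TX_j \preceq NF_{j-1}^TMF_{j-1}.$$
To sum the last bound, take any vector $v$ and let $\mathcal E = \sum_{j\leq k}\|H_j^{1/2}W_{j-1}v\|^2$. By \eqref{energy}, the identity $v - W_kv = \sum_j H_jW_{j-1}v$ and the Cauchy--Schwarz inequality,
$$ \mathcal E \leq \|v\|^2 - \|W_kv\|^2 \leq 2\langle v, v-W_kv\rangle \leq 2\sqrt{\mathcal E}\,\Big(\sum_{j\leq k}\langle v,H_jv\rangle\Big)^{1/2}.$$
Thus $\mathcal E \leq 4\sum_j\langle v,H_jv\rangle$; a similar estimate appears in \cite{sv}. With \eqref{f3} this gives
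$$ \sum_{j\leq k}F_{j-1}^TH_jF_{j-1} \preceq 4\sum_{j\leq k}K^{1/2}H_jK^{1/2} \preceq (8k+CN\ell)I.$$
Note that $N\ell \leq k$ and $\rho^2\ell = C\gamma^2k \leq Ck$. Using \eqref{f2} with $R = 4\rho^2$, we get $\sum_{j<k}F_j^TMF_j \preceq CkI$. Both variances of $(X_j)$ are therefore at most $C\rho^2k$. Now \eqref{f1} with $R = 2\rho\sqrt{k/\ell} \geq 2\rho\sqrt N$ yields $\|Z_qK^{1/2}\| \leq C\rho\sqrt{k\ell} = C\gamma k$, as required.

\smallskip
\textit{Step 5: the mean square.} The terms of the telescoping sum
$$E_k = \sum_{j=1}^k(I-H_k)\cdots(I-H_{j+1})(M-H_j)L^{j-1}$$
are orthogonal in expectation: the $j$-th term has mean zero in $H_j$, and the later terms do not depend on $H_j$. Hence
\begin{equation}\label{orth}
\E\|E_kv\|^2 = \sum_{j=0}^{k-1}\E\left\langle(H-M)L^jv,\ T^{k-1-j}(I)\,(H-M)L^jv\right\rangle.
\end{equation}
Each term can only increase if $H-M$ is replaced by $H$. After doing so, split $L^jv = L^kv + (L^j-L^k)v$. For the first part we use Lemma \ref{l2}. For the second we use $H^{1/2}T^i(I)H^{1/2} \preceq 8NI/(i+1)$, which follows from Lemma \ref{l2} by monotonicity. The result is $\E\|E_kv\|^2 \leq 16N\langle v,f(M)v\rangle$, where
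$$ f(\lambda) = \lambda(1-\lambda)^{2k} + \sum_{j<k}\lambda(1-\lambda)^{2j}\,\frac{(1-(1-\lambda)^{k-j})^2}{k-j}.$$
The first term is at most $\min(\lambda,1/k)$. The terms with $j<k/2$ add up to at most $2\min(\lambda,1/k)$. In the remaining terms the fraction is at most $\lambda$, so they add up to at most $k\lambda^2e^{-k\lambda} \leq \min(\lambda,1/k)$. Thus $f(\lambda) \leq 8\lambda/(1+k\lambda)$ and $f(M) \preceq 8D/k$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
Let $N = \|A\|_F^2 \geq 1$ and $\mu=0$. We apply Theorem \ref{t2}, with $\delta/k^2$ in place of $\delta$, to every block of consecutive steps in $\{1,\dots,k\}$. For a block of length $h$ the error parameter is at most $C_0\ell^2\sqrt{N/h}$. The rest of the argument is deterministic. The constant in Theorem \ref{t3} is chosen large compared with $C_0$ and the universal constants $C_1$, $C_2$ below.

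Fix $j$, with $j=n$ for part (2), and put $\lambda = \sigma_j^2/N$. Then $k\lambda = t\sigma_j^2$ and $\lambda \leq \sigma_j \leq 1/2$. Since $|k\log(1-\lambda)+k\lambda| \leq k\lambda^2 \leq \sigma_jk\lambda$, it suffices for (1) to compare $s_j$ with $(1-\lambda)^k$.

\smallskip
\textit{Part (1) for $k\lambda \leq 1$.} Let $\varepsilon = C_0\ell^2t^{-1/2}$, which is small. We have
$$W_k^TW_k - L^{2k} = L^kE_k + E_k^TL^k + E_k^TE_k.$$
By Theorem \ref{t2}, this matrix lies between $-3\varepsilon D$ and $3\varepsilon D$. As $D \preceq I-L^{2k}$,
$$ (1-3\varepsilon)(I-L^{2k}) \preceq I-W_k^TW_k \preceq (1+3\varepsilon)(I-L^{2k}).$$
The min-max principle gives $|s_j^2-(1-\lambda)^{2k}| \leq 6\varepsilon k\lambda$. Since $(1-\lambda)^{2k} \geq e^{-4}$, it follows that $|\log s_j - k\log(1-\lambda)| \leq C_1\varepsilon k\lambda$.

\smallskip
\textit{Part (1) for $k\lambda \geq 1$.} Divide the steps into $p = \lfloor k\lambda\rfloor$ blocks of nearly equal lengths $h_i \in [1/(2\lambda), 3/\lambda]$. Since $(1-\lambda)^{-h_i} \leq e^6$, we can write
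$$ G := \frac{W_k}{(1-\lambda)^k} = G_p\cdots G_1, \qquad G_i = \Lambda_i+\Delta_i, \qquad \Lambda_i = \frac{L^{h_i}}{(1-\lambda)^{h_i}},$$
with $\|\Lambda_i\| \leq e^6$ and $\|\Delta_i\| \leq 2e^6C_0\ell^2\sigma_j \leq 1$. Let $P$ be the orthogonal projection onto the span of $v_j,\dots,v_n$ or onto the span of $v_{j+1},\dots,v_n$. In both cases $\Lambda_i$ commutes with $P$, is at least $I$ on its range, and lies between $0$ and $I$ on its kernel. With $\eta = C_2\ell^2\sigma_j$ we therefore have $\|\Delta_i\| \leq \eta$ and
$$ \|PG_iw\|^2 \geq \|Pw\|^2-\eta\|w\|^2, \qquad \|P^\perp G_iw\|^2 \leq \|P^\perp w\|^2+\eta\|w\|^2.$$
The hypothesis of (1) ensures $2\eta p \leq 1/2$. For $0 \leq i \leq p$, define
$$ Q_i(w) = (1+2\eta i)\|Pw\|^2 - (1-2\eta i)\|P^\perp w\|^2.$$
Then $Q_i(G_iw) \geq Q_i(w)-2\eta\|w\|^2 = Q_{i-1}(w)$, and so $Q_p(Gw) \geq Q_0(w)$.

For the first choice of $P$, this gives $(1+2\eta p)\|Gw\|^2 \geq \|w\|^2$ on the range of $P$, which has dimension $n-j+1$. For the second choice, it gives $(1-2\eta p)\|Gw\|^2 \leq \|w\|^2$ on the kernel of $PG$, which has dimension at least $j$. By the min-max principle,
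$$|\log s_j - k\log(1-\lambda)| \leq 2\eta p \leq 2C_2\ell^2\sigma_j\,k\lambda.$$

\smallskip
\textit{Part (2).} Use the same blocks with $j=n$; we no longer need a bound on $\eta p$. Now $\Lambda_iv_n = v_n$, and $\Lambda_i$ has norm at most $(1-g\lambda)^{h_i} \leq 1-g/4$ on $v_n^\perp$. By the choice of the constant, $\eta \leq g\zeta/32$. Suppose the tangent $\tau$ of the angle is at most $g/(32\eta)$ before a block. Then $\eta(1+\tau) \leq g/16$, and after the block the tangent is at most
$$ \frac{(1-g/4)\tau+\eta(1+\tau)}{1-\eta(1+\tau)} \leq \left(1-\frac g8\right)\tau+2\eta \leq \frac{g}{32\eta}.$$
Since $\tan\theta_0 \leq 1/\zeta \leq g/(32\eta)$, we may iterate. We obtain
$$\tan\theta_k \leq (1-g/8)^p\tan\theta_0+16\eta/g,$$
and the claim follows from $p \geq t\sigma_n^2/2$.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
Write $\sigma = \sigma_n$, $v = v_n$ and $\lambda = \sigma^2/n$. Then $1 \leq k\lambda \leq 2$, and $n \geq 2$ because $\sigma<1$. All eigenvalues of $M$ are at least $1/k$, so
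$$\sum_{i<k}T^i(I) \succeq \sum_{i<k}L^{2i} \succeq cM^{-1}.$$
Also $\langle a_i,M^{-1}a_i\rangle = n$ for every $i$, and hence $HM^{-1}H = nH$. Since $L^jv = (1-\lambda)^jv$ and $(1-\lambda)^{2k} \geq c$, identity \eqref{orth} gives
$$ \E\|x_k-y_k\|^2 \geq c\,\E\langle(H-M)v,M^{-1}(H-M)v\rangle = c(n-1)\lambda \geq \frac{c}{2t}.$$

Let $e_j = x_j-y_j$. It has mean zero, and Theorem \ref{t2} gives $\E\|e_j\|^2 \leq 128\sigma^2$ for $j \geq k$. Each step is an orthogonal projection, so $\E\|r_j\|^2-\E\|r_{j+1}\|^2 = \E\|Ar_j\|^2/n$. Put $\Delta = (1-\lambda)^{2k}-(1-\lambda)^{4k} \geq c$. Summing over $j$, we find
$$ \frac1n\sum_{j=k}^{2k-1}\E\|Ax_j-b\|^2 = \Delta+O(\sigma^2), \qquad \frac1n\sum_{j=k}^{2k-1}\|Ay_j-b\|^2 = \frac{\Delta}{2-\lambda}.$$
This proves the second claim.

Finally, let $m_p$ be the average of $\E\||A|^pe_j\|^2$ over $k \leq j<2k$. Subtracting the last two identities shows that $m_1 \geq c\sigma^2$, while $m_0 \leq 128\sigma^2$. H\"older's inequality in the basis of singular vectors gives
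$$m_p \geq m_1(m_1/m_0)^{p-1} \geq c^p\sigma^2.$$
Since $e_j$ is the centered part of $x_j-x$, we have $\E\||A|^p(x_j-x)\|^2 \geq \E\||A|^pe_j\|^2$. The bound for gradient descent follows from $y_j - x = (1-\lambda)^jv$.
\end{proof}

\end{document}
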